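# Higher Order Differentiability of Unconstrained Reformulations of Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-gap function turns the variational inequality problem (VIP) over any closed convex set into a once differentiable unconstrained problem, at the cost of two projections. We ask whether more derivatives can be obtained for all convex sets. For closed formulas the answer is no. In dimension $n\ge2$, every merit function built by semialgebraic (or o-minimal) operations from $x$, $F(x)$ and a fixed number of strongly convex subproblems fails to be twice differentiable on some strongly monotone affine problem, even if auxiliary variables are allowed. If rounding to integers is admitted, the answer is yes: we construct a merit function that is as smooth as $F$ and never needs more than two projections. It has stationary points that are not solutions. A second, randomized construction is equally smooth, and needs $2+\delta$ projections on average and at most $16n+10$. For strongly monotone Lipschitz problems it yields a global error bound and, if a tolerance is below an explicit threshold, has the solution as its only stationary point.

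**Key words:** Variational inequality problems, D-gap function, twice differentiable merit function, o-minimal structure, global error bound.

## 1. Introduction

Let $S\subset R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$ be continuously differentiable. The variational inequality problem (VIP) asks for a point $x\in S$ with

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in S.$$

Peng [12] and Yamashita, Taji and Fukushima [18] showed that the difference of two regularized gap functions [3], now called the D-gap function, is a differentiable merit function on the whole space. In its Euclidean form it costs two projections onto $S$. Its stationary points are solutions wherever $\nabla F$ is positive definite, and it gives a global error bound when $F$ is strongly monotone and Lipschitz continuous [18]. Extensions to nonsmooth and nonmonotone mappings may be found in [7, 8].

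The D-gap function is in general not twice differentiable, however smooth $F$ may be. Newton-type methods based on it therefore use generalized Hessians [16] or linearized variational inequalities [13]. For the nonnegative orthant, reformulations of any order of smoothness go back to Mangasarian [9]. For general $S$, their existence follows from Whitney's theorem [17], but evaluating Whitney's construction directly takes a number of projections that grows with $n$. This leaves the second order version of the question behind [18]: is there a *twice* differentiable reformulation that applies to every $S$ and costs as little as the D-gap function? To our knowledge it has not been answered.

We show that the answer depends on a single operation, rounding to an integer.

* Without it, no closed formula with a fixed number of projections is twice differentiable for all $S$ when $n\ge2$ (Theorem 3.1). The formula may use adaptive projections, generalized distances, branching, $\exp$, $\log$ and auxiliary variables. With one projection and no auxiliary variables, even one derivative is impossible (Proposition 3.1). The D-gap function is thus optimal among closed formulas in both respects.
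* With it, two projections suffice for derivatives of every order (Theorem 4.2), although spurious stationary points appear.
* With randomized rounding, $2+\delta$ projections on average also reproduce the gradient of the D-gap function to a prescribed accuracy. This removes spurious stationary points wherever $\nabla F$ is positive definite and not too ill-conditioned for that accuracy (Theorem 5.2).

The constructions use Whitney partitions and regularized distances [15, 17], shifted coverings as in Ostrand [10], and randomly shifted rounding as in [4, 14]. What we add is a way to determine the rounded data at the nodes of the partition without evaluating anything at most of them. The oracle cost of smoothing Lipschitz functions is studied in [5, 6]. The lower bounds there concern the size of the smoothness constant or the preservation of stationarity for nonsmooth functions, and do not apply to our statements.

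## 2. The D-gap function

Write $u=(x,v)\in R^{2n}$. Let $P_S$ be the projection onto $S$ and $N_S$ the normal cone. For $\gamma>0$ put

$$r_\gamma(u)=x-P_S(x-v/\gamma),\qquad f_\gamma(u)=\frac{\|v\|^2}{2\gamma}-\frac\gamma2\operatorname{dist}^2(x-v/\gamma,S).$$

The natural residual $\rho=\|r_1\|$ vanishes exactly on

$$Z_S=\{(x,v)\mid x\in S,\ -v\in N_S(x)\},$$

and $x$ solves VIP if and only if $(x,F(x))\in Z_S$.

We take the parameters of the D-gap function to be 1 and 2, so that it is $g(x)=G(x,F(x))$ with $G=f_1-f_2$. The partial gradients of $G$ are $G_x=2r_2-r_1$ and $G_v=r_1-r_2$. By [18, Proposition 3.1 and Lemma 3.2],

$$\|r_2\|^2\le2G\le\|r_1\|^2,\qquad\langle G_x,G_v\rangle\ge0.\tag{1}$$

**Lemma 2.1** *The function $\rho$ is 1-Lipschitz, $\nabla G$ is 4-Lipschitz, and*

$$\|\nabla G\|^2\le2G\le\rho^2\le5\|\nabla G\|^2.$$

**Proof.** We have $2r_1=(x+v)-(2P_S-I)(x-v)$, and $2P_S-I$ is nonexpansive. By the parallelogram law, $r_1$ is 1-Lipschitz, and so is $r_2(x,v)=r_1(x,v/2)$. Hence $\nabla G$ is $\sqrt{13}$-Lipschitz. The inequalities follow from (1), since $r_2=G_x+G_v$ and $r_1=G_x+2G_v$. □

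The next lemma carries smoothness across the solution set. Let $E(t)=te^{-1/t}$ for $t>0$ and $E(0)=0$. This function is increasing and unbounded.

**Lemma 2.2** *Let $\theta:R^{2n}\to[0,\infty)$ lie between two positive multiples of $\rho$. Suppose that, outside $Z_S$, it is $C^\infty$ and $\|D^m\theta\|\le C_m\theta^{1-m}$ for all $m\ge1$. Then $E\circ\theta$ is $C^\infty$ on $R^{2n}$, and $\theta^\nu$ is $C^m$ whenever $\nu>m$.*

**Proof.** By the chain rule, $D^j(\theta^\nu)=O(\theta^{\nu-j})$ outside $Z_S$. Extend these derivatives by zero. Since $\theta\le C\operatorname{dist}(\cdot,Z_S)$, they are continuous for $j\le m$, and have derivative zero on $Z_S$ for $j<m$. Hence $\theta^\nu$ is $C^m$. Every derivative of $E\circ\theta$ is $O(\theta^2)$ as $\theta\to0$, so the same argument applies to it for all $m$. □

## 3. Reformulations given by closed formulas

Fix an o-minimal structure on the real field and call its sets and functions *definable*. The reader may take this to mean semialgebraic. There is also such a structure containing $\exp$ and $\log$ [2]. A property holds *generically* if it holds on a dense open definable set. We use the following standard facts [1, Chapters 3, 4, 6 and 7].

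O.1 A definable set has finitely many connected components. A definable family of finite sets has bounded cardinality.

O.2 A definable set with empty interior is nowhere dense. So are its generic sections, and its image under a definable map into a space of the same dimension. The boundary of a definable set is nowhere dense.

O.3 A definable function on an open set is generically $C^2$.

O.4 Let $U$ be open and definable, and let $\Omega$ be dense, open and definable in $U\times R$. Then a generic point of $U$ has a neighborhood $V$ with $V\times(0,d)\subset\Omega$ for some $d>0$. (Apply $\dim(\bar A\setminus A)<\dim A$ to $A=(U\times(0,\infty))\setminus\Omega$.)

O.5 If a definable function $\Phi(u,y)$ is continuous in $u$ for each $y$, then it is jointly continuous for $y$ in a dense open set.

Let $\zeta\in R^l$, $l\ge0$, be a vector of auxiliary variables, and put $\xi=(u,\zeta)$. A *closed formula* with $k\ge1$ subproblems assigns to each $S$ the function

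$$\psi_S(\xi)=\Phi(\xi,y^1,\dots,y^k),\qquad y^i=\operatorname*{argmin}_{y\in S}\Lambda_i(\xi,y^1,\dots,y^{i-1};y).\tag{2}$$

Here $\Phi$ and $\Lambda_i$ are real-valued definable functions independent of $S$, and $\Lambda_i$ is strongly convex in $y$. They need not be continuous in the other arguments.

We call (2) a *merit formula* if, for every $S$, the function $\psi_S$ is continuous and nonnegative, and

$$u\in Z_S\iff\psi_S(u,\zeta)=0\text{ for some }\zeta.$$

The generalized D-gap functions of [18], with any definable distance function $\phi$, are merit formulas with $k=2$ and $l=0$.

**Theorem 3.1** *Let $n\ge2$. For every merit formula there are a semialgebraic closed convex set $S$ and an affine mapping $F$ with symmetric positive definite Jacobian such that*

$$(x,\zeta)\mapsto\psi_S(x,F(x),\zeta)\tag{3}$$

*fails to be twice differentiable at some point where it is positive.*

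We test the formula on the sets $S_f=\{y\in R^n\mid y_2\ge f(y_1)\}$, where $f:R\to R$ is convex and differentiable. Let $s_i(f,\xi)$ be the first coordinate of the point $y^i$ in (2) for $S=S_f$, and put $\varphi(f,\xi)=\psi_{S_f}(\xi)$.

**Lemma 3.1** *If two such functions $f$ and $p$ have the same value and derivative at each point $s_i(p,\xi)$, then $\varphi(f,\xi)=\varphi(p,\xi)$.*

**Proof.** Each point $y^i$ computed for $S_p$ belongs to $S_f$, and the two sets have the same normal cone there. By the optimality conditions and induction on $i$, the same points are computed for $S_f$. □

Let $\mathcal V$ be the space of polynomials of degree at most $2k$. Let $\mathcal P\subset\mathcal V$ be the nonempty open set of those of degree exactly $2k$ with $p''>0$ on $R$. The functions $\varphi$ and $s_i$ are definable on $\mathcal P\times R^{2n+l}$, and $Z_{S_p}$ has empty interior. By O.2 and O.3, there is a dense open definable set $\Omega$ of pairs $(p,\xi)$ with two properties:

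* on $\Omega$, we have $\varphi>0$, and $\varphi$ and all $s_i$ are $C^2$;
* on each component of $\Omega$, each $s_i-s_j$ and each $\nabla_\xi s_i$ vanishes identically or nowhere.

On a given component we discard repetitions among the $s_i$. By Lemma 3.1, the derivative $\partial_p\varphi$ annihilates every $w\in\mathcal V$ with double zeros at all $s_i$. Hermite interpolation then gives

$$\partial_p\varphi(p,\xi)[w]=\sum_i\big(A_iw(s_i)+B_iw'(s_i)\big)\quad\text{for all }w\in\mathcal V,\tag{4}$$

with coefficients $A_i,B_i$ continuous on the component. The key fact is that a twice differentiable formula cannot use the information obtained at a point $s_i$ that moves with $\xi$.

**Lemma 3.2** *Suppose that the conclusion of Theorem 3.1 fails. On every component of $\Omega$ where $\nabla_\xi s_i\ne0$, we have $A_i=B_i=0$.*

**Proof.** Fix $(p,\xi^0)$ in the component, with $\xi^0=(x^0,v^0,\zeta^0)$. The vectors $e=(e_x,e_v,e_\zeta)$ with $\langle e_x,e_v\rangle>0$ form an open set invariant under nonzero scaling. Hence one of them satisfies $\langle\nabla_\xi s_i(p,\xi^0),e\rangle=1$. Choose a symmetric positive definite $M$ with $Me_x=e_v$, and let $F(x)=v^0+M(x-x^0)$. Then $v=F(x)$ along the line $\xi^\tau=\xi^0+\tau e$.

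Put $\sigma=s_i(p,\xi^0)$, and choose $\ell>0$ so that no other $s_j(p,\xi^0)$ lies in $[\sigma,\sigma+\ell]$. Let

$$b(s)=(s-\sigma)^2(\sigma+\ell-s)^2/\ell^2$$

on this interval and $b=0$ elsewhere. For small $\lambda>0$, the function $f=p+\lambda b$ is convex, differentiable and piecewise polynomial. Define

$$\Delta(\tau)=\varphi(f,\xi^\tau)-\varphi(p,\xi^\tau).$$

For $\tau\le0$ near zero we have $s_i(p,\xi^\tau)\le\sigma$, so $\Delta(\tau)=0$ by Lemma 3.1. In particular $\varphi(f,\xi^0)>0$. By assumption, $\Delta$ is therefore twice differentiable at zero, whence

$$\Delta(\tau)=o(\tau^2).\tag{5}$$

Now let $\tau>0$ be small. For $q\in\mathcal P$ near $p$, let $H(q)\in\mathcal V$ be the polynomial of least degree that matches $b$ and $b'$ at the points $s_j(q,\xi^\tau)$. It is continuous in $q$. Its data vanish except at $s_i$, and $b(\sigma)=b'(\sigma)=0$. Hence

$$\|H(q)\|\le C(\tau+\|q-p\|),$$

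with $C$ independent of $\lambda$ and $\tau$. If $C\lambda\le1/2$, the map $q\mapsto p+\lambda H(q)$ sends the ball $\|q-p\|\le2C\lambda\tau$ into itself. By Brouwer's theorem it has a fixed point $q$.

The functions $q$ and $f$ agree to first order at all $s_j(q,\xi^\tau)$, so $\varphi(f,\xi^\tau)=\varphi(q,\xi^\tau)$. Expanding $\varphi(\cdot,\xi^\tau)$ about $q$ and using (4), we obtain

$$\Delta(\tau)=\lambda\big(A_i(q,\xi^\tau)\,b(s)+B_i(q,\xi^\tau)\,b'(s)\big)+O(\lambda^2\tau^2),\tag{6}$$

where $s=s_i(q,\xi^\tau)$. Moreover, $s-\sigma=\tau+O(\lambda\tau+\tau^2)$, which lies in $[\tau/2,2\tau]$ for small $\lambda$ and $\tau$. As $\tau\to0$, we have $b(s)\sim(s-\sigma)^2$ and $b'(s)\sim2(s-\sigma)$.

Dividing (6) by $\tau$ and using (5) gives $B_i(p,\xi^0)=0$. Since the point was arbitrary, $B_i$ vanishes on the whole component. Dividing (6) by $\tau^2$ now gives $\lambda|A_i(p,\xi^0)|=O(\lambda^2)$. Letting $\lambda\to0$ completes the proof. □

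It remains to show that the points which do not move are too few to locate the boundary of $S_p$.

**Proof of Theorem 3.1.** Suppose that the conclusion fails.

*Step 1: vector fields that preserve $\varphi$.* Let

$$T(p)=\{s_i(p,\xi)\mid 1\le i\le k,\ (p,\xi)\in\Omega,\ \nabla_\xi s_i(p,\xi)=0\}.$$

The section of $\Omega$ at $p$ has finitely many components, and on each of them the relevant $s_i$ are constant. Thus $T(p)$ is finite, with bounded cardinality by O.1.

List its elements in increasing order. This gives finitely many definable maps $w^j:\mathcal P\to\mathcal V$ whose values at $p$ are, possibly with repetitions, the polynomials

$$\prod_{\sigma\in T'}(s-\sigma)^2,\qquad T'\subset T(p),\quad|T'|\le k.$$

These are nonnegative and not identically zero. Replace $\mathcal P$ by an open ball on which all $w^j$ are $C^1$.

Call a definable function $\chi(p,z)$ on $\mathcal P\times R^m$ *rigid* if it is continuous in $z$ for each $p$ and, at each generic point, $\partial_p\chi(p,z)[w^j(p)]=0$ for some $j$. By O.2, we can always shrink the generic set so that one index $j$ serves on each of its components. By (4) and Lemma 3.2, $\varphi$ is rigid.

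*Step 2: setting a variable to zero preserves rigidity.* Let $\chi(p,z,t)$ be rigid, with $t\in R$. By O.4, a generic $(p,z)$ has a connected neighborhood $V$ such that $V\times(0,d)$ lies in one component, with index $j$. Let $p_\lambda$ be the integral curve of $w^j$ with $p_0=p$. For small $|\lambda|$,

$$\chi(p_\lambda,z,t)=\chi(p,z,t)\quad\text{for all }t\in(0,d).$$

Let $t\to0$ and then differentiate in $\lambda$, using O.3. This shows that $\chi(p,z,0)$ is rigid.

*Step 3: elimination of $\zeta$.* Let $u(s,t)$ be the point with $x=(s,t,0,\dots,0)$ and $v=0$. It belongs to $Z_{S_p}$ exactly when $t\ge p(s)$. Hence the definable sets

$$\{(p,s)\mid\varphi(p,u(s,p(s)),\zeta)=0\text{ for some }\|\zeta\|\le K\},\qquad K=1,2,\dots,$$

cover $\mathcal P\times R$. By O.2 and Baire's theorem, one of them has a nonempty interior $U$. For this $K$ and $a\in R^l$, put

$$\hat\varphi(p,u,a)=\min_\zeta\{\varphi(p,u,\zeta)+\pi(\zeta)+\langle a,\zeta\rangle\},\qquad\pi(\zeta)=\max\{0,\|\zeta\|^2-K^2\}^2.$$

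This function is definable. It is continuous in $(u,a)$ because $\varphi\ge0$ and $\pi$ grows quartically.

If $u\notin Z_{S_p}$, then $\varphi(p,u,\cdot)$ is positive, and hence differentiable by our assumption. Every minimizer then satisfies $a=-\nabla_\zeta(\varphi+\pi)$. Apply O.2 to the map

$$(p,u,\zeta)\mapsto(p,u,-\nabla_\zeta(\varphi+\pi)).$$

It follows that, for generic $(p,u,a)$, every minimizer has $(p,u,\zeta)\in\Omega$. The function $\hat\varphi(\cdot,u,a)-\varphi(\cdot,u,\zeta)$ has a maximum at $p$, so $\partial_p\hat\varphi=\partial_p\varphi$ there. Thus $\hat\varphi$ is rigid.

By Step 2, so is $\chi(p,s,t)=\hat\varphi(p,u(s,t),0)$. By construction,

$$\chi(p,s,t)>0\ \text{ if }t<p(s),\qquad\chi(p,s,p(s))=0\ \text{ if }(p,s)\in U.\tag{7}$$

*Step 4: contradiction.* Apply O.4 with $p(s)-t$ as the last coordinate. We obtain a connected open set $V\subset U$ and $d>0$ such that

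$$\{(p,s,t)\mid(p,s)\in V,\ 0<p(s)-t<d\}$$

lies in one component for $\chi$, with index $j$. Choose $(p,s)\in V$ such that the polynomial $w^j(p)$ is positive at $s$. Follow the integral curve of $w^j$ from $p$ for a short time, reaching $q$. The value at $s$ increases along the curve, and we may assume $0<q(s)-p(s)<d/2$. Therefore

$$\chi(q,s,t)=\chi(p,s,t)\quad\text{for }p(s)-d/2<t<p(s).$$

Letting $t\to p(s)$ gives $\chi(q,s,p(s))=0$. Since $p(s)<q(s)$, this contradicts (7). □

We next show that the second projection in the D-gap function cannot be saved.

**Proposition 3.1** *Let $n\ge2$ and let $\psi_S(u)=\Phi(u,P_S(z(u)))$ be a merit formula, with $z$ definable and $l=0$. Then (3) is not differentiable for some half-line $S$ and some affine $F$ with symmetric positive definite Jacobian.*

**Proof.** Taking $S=\{y\}$ shows that $\Phi(\cdot,y)$ is continuous and that $\Phi(u,y)=0$ exactly when $y=x$. The set $\{y\mid\langle z(u)-x,y-x\rangle\le0\}$ also projects $z(u)$ to $x$, so $-v$ is normal to it at $x$. Hence $z(u)=x-t(u)v$ with $t(u)>0$ whenever $v\ne0$.

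Fix a generic $u$. Then $z$ is $C^1$ near $u$, and $D_xz=I-v\nabla_xt^T$ has rank at least $n-1$. Also, $\Phi$ is $C^1$ near $(u,y)$ for generic $y$, and $\Phi(u,\cdot)$ is continuous near $x$ by O.5.

For generic $y$, the unit vectors $e\perp z(u)-y$ with $Dz(u)^Te\ne0$ span $(z(u)-y)^\perp$. For the half-line $S=y+R_+e$,

$$\psi_S(u')=\Phi\big(u',\,y+\max\{0,\langle z(u')-y,e\rangle\}\,e\big).$$

As in Lemma 3.2, choose $F$ whose graph contains a line through $u$ along which $\langle z(\cdot),e\rangle$ has nonzero derivative. If (3) is differentiable, then $\langle\nabla_y\Phi(u,y),e\rangle=0$.

So, if the proposition fails, the derivatives of $\Phi(u,\cdot)$ along spheres centered at $z(u)$ vanish generically. A generic angular coordinate line meets the exceptional set in finitely many points. By continuity, $\Phi(u,y)$ depends only on $\|y-z(u)\|$ near $y=x$. It then vanishes at points other than $x$, a contradiction. □

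## 4. A smooth reformulation with two projections

The proof of Theorem 3.1 depends on the finiteness of $T(p)$. Rounding to a grid produces infinitely many points that are locally independent of $u$, and we now exploit this.

We work in $R^N$. Fix a $C^\infty$ function $B:R^N\to[0,1]$, compactly supported in the open cube $(-\frac12,\frac12)^N$, that equals 1 when $\|u\|_\infty\le\frac12-\frac1{2N+2}$. For $h>0$ and $j=0,\dots,N$, the *nodes of mesh $h$ and color $j$* are the points of

$$\frac hN\Big(Z^N+\frac j{N+1}(1,\dots,1)\Big).$$

A node $c$ *covers* $u$ if $N(u-c)/h$ lies in the open cube; then $\|u-c\|\le h$. Put $B_c(u)=B(N(u-c)/h)$. If $c$ does not cover $u$, then $B_c$ vanishes near $u$. Nodes of different meshes are regarded as distinct.

**Lemma 4.1** *For a given mesh, each $u$ is covered by at most one node of each color, and $B_c(u)=1$ for at least one node $c$.*

**Proof.** The cubes of one color are disjoint. Each coordinate of $Nu/h$ is at distance less than $1/(2N+2)$ from $\frac12+\frac j{N+1}+Z$ for at most one $j$. The $N$ coordinates therefore exclude at most $N$ of the $N+1$ colors. □

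The covering nodes are found by rounding. Interpolating between them would need $N+1$ evaluations. Instead, we attach one bit to each node and give different colors different thresholds, so that at most one bit is ever in doubt.

**Theorem 4.1** *Let $\rho:R^N\to[0,\infty)$ be any 1-Lipschitz function and let $\varepsilon>0$. There is a function $\tilde\rho$, of class $C^\infty$ where $\rho>0$, such that*

$$(1+\varepsilon)^{-1}\rho\le\tilde\rho\le(1+\varepsilon)\rho,$$

*and $\|D^m\tilde\rho\|\le C_m\rho^{1-m}$ where $\rho>0$, with $C_m$ depending only on $m,N,\varepsilon$. Its value at any point, and all its derivatives where $\rho>0$, are computed exactly from at most two values of $\rho$.*

**Proof.** For $i\in Z$ and $j=0,\dots,N$, put

$$t_i=(1+\varepsilon)^i,\qquad h_i=\frac{t_{i+1}-t_i}{4(N+1)},\qquad\tau_{ij}=t_i+(4j+2)h_i.$$

The intervals $I_{ij}=[\tau_{ij}-h_i,\tau_{ij}+h_i]$ are pairwise disjoint, and $I_{ij}\subset(t_i,t_{i+1})$. For a node $c$ of mesh $h_i$ and color $j$, let $e_c=1$ if $\rho(c)>\tau_{ij}$, and $e_c=0$ otherwise. Define

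$$\chi_i=\frac{\sum_ce_cB_c}{\sum_cB_c},\qquad\tilde\rho=\sum_{i\in Z}(t_{i+1}-t_i)\chi_i,$$

where $c$ runs over the nodes of mesh $h_i$. By Lemma 4.1, $\chi_i$ is $C^\infty$ with values in $[0,1]$, and $\|D^m\chi_i\|=O(h_i^{-m})$.

If $c$ covers $u$, then $|\rho(c)-\rho(u)|\le h_i$. Consequently,

$$e_c=0\ \text{ if }\rho(u)<\tau_{ij}-h_i,\qquad e_c=1\ \text{ if }\rho(u)>\tau_{ij}+h_i.\tag{8}$$

In particular, $\chi_i=0$ near $u$ if $\rho(u)\le t_i$, and $\chi_i=1$ near $u$ if $\rho(u)\ge t_{i+1}$. Thus $\tilde\rho=0$ where $\rho=0$. If $t_i\le\rho(u)<t_{i+1}$, then

$$\tilde\rho=t_i+(t_{i+1}-t_i)\chi_i$$

in a neighborhood of $u$. This gives the smoothness and all the estimates.

To evaluate $\tilde\rho$, compute $\rho(u)$ and, if it is positive, the index $i$. The number $\rho(u)$ lies in at most one interval $I_{ij}$. So (8) determines $e_c$ for every covering node, except possibly the single one of color $j$. One more value of $\rho$ determines that bit. □

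We now return to the natural residual, with $N=2n$.

**Theorem 4.2** *For every nonempty closed convex $S\subset R^n$, the function $\psi_S=E\circ\tilde\rho$ is nonnegative and $C^\infty$ on $R^{2n}$, and vanishes exactly on $Z_S$. Its value and its derivatives of every order at any point are computed from at most two projections onto $S$.*

*Hence $\psi_S(x,F(x))$ is an unconstrained merit function as smooth as $F$. For $\nu>m$, the function $\tilde\rho^{\,\nu}$ is $C^m$, has the same cost, and is within a factor $(1+\varepsilon)^\nu$ of $\rho^\nu$.*

**Proof.** Combine Lemmas 2.1 and 2.2 with Theorem 4.1. Each value of $\rho$ takes one projection, and all derivatives of $\psi_S$ vanish on $Z_S$. □

Every error bound in terms of $\rho$ passes to $\tilde\rho$. The condition $\nu>m$ cannot be relaxed: if $S$ is a half-space, a $C^m$ function vanishing on $Z_S$ is $o(\rho^m)$ at the points $(x,0)$ as $x$ approaches a boundary point from outside.

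The function $\tilde\rho$ is locally constant where $\rho$ is close to some $t_i$. This merit function can therefore have stationary points that are not solutions, even when $F$ is strongly monotone.

## 5. Stationary points and global error bound

To control stationary points we must approximate gradients as well as values. We round both at the nodes, on a scale much coarser than the accuracy with which they can be predicted from $u$. Each node $c$ carries a *seed* $\omega_c\in[0,1)$. One *call* to a function returns its value and gradient at one point.

**Theorem 5.1** *Let $f:R^N\to R$ have a 1-Lipschitz gradient, put $\gamma=\|\nabla f\|$, and let $\varepsilon,\delta\in(0,1)$. Every choice of seeds determines a $C^1$ function $\tilde f$ with the following properties.*

(a) *$|\tilde f-f|\le\varepsilon\gamma^2$ and $\|\nabla\tilde f-\nabla f\|\le\varepsilon\gamma$.*

(b) *Where $\gamma>0$, the function $\tilde f$ is $C^\infty$ and $\|D^m\tilde f\|\le C_m\gamma^{2-m}$ for $m\ge2$, with $C_m$ depending only on $m,N,\varepsilon,\delta$.*

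(c) *The value $\tilde f(u)$, and all derivatives if $\gamma(u)>0$, are computed exactly from at most $4N+5$ calls to $f$.*

(d) *If each seed is uniformly distributed, the expected number of calls at any fixed $u$ is at most $1+\delta$. A single common seed suffices. If the seeds are independent and the node data are stored once determined, the same bound holds for each evaluation in an adaptively chosen sequence.*

**Proof.** Let $\eta\in(0,1/4]$, to be fixed below. We use the meshes $h_i=\eta2^i$, $i\in Z$. A node $c$ of mesh $h_i$ is *kept* if

$$(1+\omega_c)2^i\le\gamma(c)\le(6+\omega_c)2^i.\tag{9}$$

Write $[t]_q=q\lfloor t/q+\omega_c\rfloor$, applied to vectors componentwise, so that $|[t]_q-t|\le q$. For a kept node define the affine function

$$T_c(u)=[f(c)]_{\eta^{3/2}4^i}+\big\langle[\nabla f(c)]_{\eta^{1/2}2^i},\,u-c\big\rangle.$$

Put $\tilde f=f$ where $\gamma=0$. Elsewhere put

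$$\tilde f=\sum_cW_cT_c,\qquad W_c=\frac{B_c}{\sum_{c'}B_{c'}},$$

with both sums taken over the kept nodes.

Let $\gamma(u)>0$, and note that $\gamma$ is 1-Lipschitz. For the index $i$ with $2.5\cdot2^i\le\gamma(u)<5\cdot2^i$, all nodes of mesh $h_i$ covering $u$ are kept. By Lemma 4.1, the denominator of $W_c$ is at least 1. Conversely, a kept node of mesh $h_i$ that covers $u$ satisfies

$$2^{i-1}\le\gamma(u)<2^{i+3}.\tag{10}$$

Call the covering nodes that satisfy (10) the *candidates* at $u$. There are at most $4(N+1)$ of them, and they do not depend on the seeds. In particular the sums are locally finite, and $\tilde f$ is $C^\infty$ where $\gamma>0$.

For a kept candidate, Taylor's formula and the rounding errors give, at $u$,

$$|T_c-f|\le C\eta^{3/2}\gamma^2,\qquad\|\nabla T_c-\nabla f\|\le C\eta^{1/2}\gamma,\qquad\|D^mW_c\|\le C(\eta\gamma)^{-m},\tag{11}$$

where $C$ depends only on $N$ and $m$. Since $\sum W_c=1$,

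$$\nabla\tilde f-\nabla f=\sum_cW_c(\nabla T_c-\nabla f)+\sum_c(T_c-f)\nabla W_c.$$

By (11), the estimates in (a) hold where $\gamma>0$ if $\eta$ is small enough. They also show that $\tilde f$ is $C^1$, with zero gradient, at points where $\gamma=0$.

For (b), let $A$ be the tangent affine function of $f$ at $u$. Differentiate $\tilde f-A=\sum W_c(T_c-A)$ at $u$ and apply (11).

For (c), make one call at $u$ and at most one at each candidate.

For (d), consider a candidate $c$ of mesh $h_i$. The call at $u$ confines $\gamma(c)$ and each component of $\nabla f(c)$ to an interval of length $2h_i$. It confines $f(c)$ to an interval of length $h_i^2$. These intervals do not depend on $\omega_c$. A call at $c$ is needed only in one of the following events:

* a threshold in (9) falls in the interval for $\gamma(c)$, which has probability at most $4\eta$;
* the rounding of some component of $\nabla f(c)$ is not constant on its interval, which has probability at most $2N\eta^{1/2}$;
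* the rounding of $f(c)$ is not constant on its interval, which has probability at most $\eta^{1/2}$.

The expected number of additional calls is thus at most $4(N+1)(2N+5)\eta^{1/2}$. We choose $\eta$ so that this is at most $\delta$.

In an adaptive sequence, earlier outputs depend only on the seeds of earlier candidates. Those nodes need no further call, and the seeds of the others are still uniform given the past. The same estimate applies. □

Apply Theorem 5.1 to $G/4$, with $N=2n$ and with $\delta/2$ in place of $\delta$. Let $\tilde G$ be four times the result, and define

$$\tilde g(x)=\tilde G(x,F(x)),\qquad\Psi(x)=E\big(\sqrt{\tilde g(x)}\big).$$

As in [18], $\nabla F$ denotes the transposed Jacobian.

**Theorem 5.2** *Let $S\subset R^n$ be any nonempty closed convex set and let $\varepsilon,\delta\in(0,1)$. Statements (a)–(c) hold for every choice of seeds.*

(a) *We have $(1-\varepsilon)g\le\tilde g\le(1+\varepsilon)g$. The function $\Psi$ is nonnegative, vanishes exactly at the solutions of VIP, and is $C^m$ whenever $F$ is, for $1\le m\le\infty$.*

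(b) *Suppose that, at a point $x$, we have $\|\nabla F(x)\|\le L$ and $\langle d,\nabla F(x)d\rangle\ge\mu\|d\|^2$ for all $d$, where $\mu>0$. Put $\kappa=(1+L)(1+\mu+L)/\mu$. Then*

$$\|\nabla\tilde g(x)-\nabla g(x)\|\le\varepsilon\kappa\|\nabla g(x)\|.$$

*If $\varepsilon\kappa<1$ and $\nabla\Psi(x)=0$, then $x$ solves VIP.*

(c) *If $F$ is strongly monotone with modulus $\mu$ and $L$-Lipschitz on $R^n$, and $x^*$ is the solution, then*

$$\|x-x^*\|\le\frac{1+L}\mu\sqrt{\frac{10\,\tilde g(x)}{1-\varepsilon}}\quad\text{for all }x\in R^n.$$

*The level sets of $\Psi$ are then compact. If also $\varepsilon\kappa<1$, then $x^*$ is its only stationary point.*

(d) *Given $F$ and its derivatives at $x$, the value and derivatives of $\Psi$ at $x$ take at most $16n+10$ projections. With random seeds as in Theorem 5.1(d), they take at most $2+\delta$ projections on average. Neither bound depends on $\varepsilon$.*

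**Proof.** By Theorem 5.1(a) and Lemma 2.1,

$$|\tilde G-G|\le\varepsilon G,\qquad\|\nabla\tilde G-\nabla G\|\le\varepsilon\|\nabla G\|.\tag{12}$$

The function $\theta=\tilde G^{1/2}$ is comparable to both $\rho$ and $\|\nabla G\|$. By (12) and Theorem 5.1(b), $\|D^m\tilde G\|=O(\theta^{2-m})$ outside $Z_S$ for all $m\ge0$. Hence $\|D^m\theta\|=O(\theta^{1-m})$, and Lemma 2.2 proves (a).

For (b), recall that $\nabla g=G_x+\nabla F(x)G_v$. By (1), $\mu\|G_v\|^2\le\langle G_v,\nabla g\rangle$. Therefore $\|G_v\|\le\|\nabla g\|/\mu$ and $\|G_x\|\le(1+L/\mu)\|\nabla g\|$, so

$$\|\nabla G\|\le\frac{1+\mu+L}\mu\|\nabla g\|.\tag{13}$$

The chain rule and (12) give $\|\nabla\tilde g-\nabla g\|\le(1+L)\varepsilon\|\nabla G\|$, which proves the estimate. If $x$ is not a solution, then $\nabla G\ne0$ by Lemma 2.1, and $\nabla g\ne0$ by (13). When $\varepsilon\kappa<1$, it follows that $\nabla\tilde g\ne0$. Since $E'>0$ on $(0,\infty)$, we have $\nabla\Psi\ne0$.

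For (c), we use Pang's bound [11], valid under the stated assumptions:

$$\|x-x^*\|\le\frac{1+L}\mu\,\rho(x,F(x)).$$

Lemma 2.1 gives $\rho^2\le10G$, and the claims follow from (a) and (b).

Finally, (d) follows from Theorem 5.1(c) and (d), because one call to $G$ takes two projections. □

## 6. Concluding remarks

For general convex sets in dimension $n\ge2$, the failure of twice differentiability is not a defect of the D-gap function in particular. It is shared by every merit formula (2). It is not a limitation of projections either, since two projections and rounding give derivatives of all orders.

Our constructions establish what is possible with a given number of projections. We claim no fast local rate for Newton's method applied to them: the constants $C_m$ are large, and the Hessian of $\Psi$ vanishes at solutions.

We have not proved that a *deterministic* bound on the number of projections, independent of $n$, is compatible with twice differentiability and the absence of spurious stationary points. We expect that it is not, and that order $n$ projections are needed in the worst case. It also remains open whether the condition $\varepsilon\kappa<1$ in Theorem 5.2 can be replaced by positive definiteness of $\nabla F(x)$ alone, at constant expected cost.
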